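# Team Optimal Strategies without Strong Solutions in Stochastic Differential Decision Systems with Noiseless Feedback Information Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girsanov's transformation assigns a pay-off to a noiseless feedback strategy whether or not the noise driving the plant determines the closed loop trajectory. We ask whether the noise does determine the trajectory when the strategy is optimal.

We answer this exactly for a family of two-station teams in $\mathbb R^6$, with identity diffusion matrix, time-invariant drift of linear growth, and nested observations of state coordinates. The team optimal strategy exists and is unique. One station runs a Kalman–Bucy filter. The other applies a scalar law $g$, assumed to have only isolated jumps and power-type singularities. We prove that the closed loop has a strong solution if and only if $g$ is locally Hölder continuous with exponent $1/2$. Otherwise the noise determines the trajectory only until the state first reaches a point where this condition fails. Strategies with strong solutions then approach the optimal pay-off but never attain it.

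Within this family, an action cost $|u|^p/p$, $p>1$, gives a strong solution exactly when $p\le3$. Failure also occurs with bilinear dynamics and a quadratic pay-off.

## I. Introduction

Charalambous [1] studies teams of $N$ control stations acting on the system

$$dX(t)=f(t,X(t),u^1_t,\dots,u^N_t)\,dt+\sigma(t,X(t))\,dW(t),\qquad z^i(t)=h^i(t,X).\tag{1}$$

Here $W$ is an exogenous Brownian motion, and $u^i$ is a nonanticipative function of the noiseless observation $z^i$. Girsanov's theorem turns this into a problem in which the state is fixed and the strategy changes only the probability measure. The noise is then recovered from the state.

A plant works in the opposite direction: it receives the noise and produces the state. We call a strategy *implementable* if its closed loop has a strong solution, that is, if the state is a function of the initial state and the noise. Remark 1 of [1] refers to the controlled state as a strong solution, but the construction gives only a weak one.

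For centralized Markov feedback, with bounded drift and $\sigma=I$, the distinction disappears by the theorems of Zvonkin [2] and Veretennikov [3]. Tsirelson's drift [4] shows that it matters for general feedback with memory, a difficulty discussed by Georgiou and Lindquist [5]. However, that drift takes fractional parts of increments at infinitely many time scales, and one would not expect it to be optimal for a regular pay-off. This raises the following question.

*If the data of (1) and the pay-off are smooth, and each station observes some coordinates of the state, is the team optimal strategy implementable?*

We show that it need not be. Identify $\mathbb R^2$ with $\mathbb C$, let $X=(x,\theta,y)\in\mathbb C^3$, and consider

$$
\begin{aligned}
dx&=(u^2-\theta)\,dt+dW^1, & z^1&=x,\\
d\theta&=\mathrm i\omega\theta\,dt+dW^2, & z^2&=(x,y),\\
dy&=\mu(u^1)\,\theta\,dt+dW^3,
\end{aligned}\tag{2}
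$$

where $u^1\in[-1,1]$, $u^2\in\mathbb C$, and $\omega\neq0$ is real. With $q=\operatorname{Re}x$, the pay-off to be minimized is

$$J(u)=\mathbb E^u\int_0^T\Big\{\ell_1(q(t),u^1_t)+\tfrac12|u^2_t-\theta(t)|^2\Big\}dt.\tag{3}$$

Station 2 rejects an unobserved oscillating disturbance $\theta$. The action of station 1 modulates a measurement of that disturbance.

Let $g(q)$ minimize $\ell_1(q,\cdot)$. Assumptions 1 below require, in particular, that $g$ have isolated singularities of jump or power type and that $|\mu\circ g|=1$. Under these assumptions, and for the Gaussian initial law of Section II, we prove the following.

1. The Girsanov formulation has a unique team optimal strategy, which is an explicit function of the observations (Theorem 1).
2. Almost surely, the noise determines the optimal trajectory on $[0,t]$ if and only if $q$ has visited no point at which $g$ fails to be locally $1/2$-Hölder (Theorem 2).
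3. If such a point exists, the infimum over implementable strategies equals the optimal pay-off and is not attained (Corollary 1).

One failing example is $\mu(u)=u$, $\ell_1=-qu$. Another is $\mu(u)=e^{\mathrm iu}$, $\ell_1=u^4/4-qu$, in which the data are analytic and the pay-off is strictly convex in the actions.

Three kinds of earlier examples are closest to these.

- Tsirelson's functional can be inserted into a path-dependent control problem, as in Wang and Zhang [6].
- Cox and Robinson [7] obtain equations without strong solutions from a problem in which a degenerate diffusion matrix is controlled.
- Beneš, Karatzas and Rishel [8] give a partially observed problem whose optimal control is not a function of the observations.

In (2)–(3) the data are Markovian, only the drift is controlled, $\sigma=I$, and the optimal control is a function of the observations. We know of no earlier example with these properties. Even the separated problem, driven by the innovations, has a strong solution (Remark 3).

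The proof studies the difference of two solutions with the same noise. Spontaneous separation of such solutions is known in rough stochastic flows [9]. Our difference equation resembles $dA=B\,dt$, $dB=|A|^\gamma dW$, for which Gomez, Lee, Mueller, Neuman and Salins [10] proved nonuniqueness at the origin when $0<\gamma<1$. Here the singular part of the noise acts only near the visits of a Brownian motion to one point, so we measure progress in local time. The uniqueness half adapts the exponential weighting used for Sobolev coefficients; see [3], [11].

Section II solves the team problem. Section III decides when its solution is implementable. Section IV lists open questions, and the Appendix proves the main estimate.

## II. The Stochastic Dynamic Team Problem

We write $\langle z,w\rangle=\operatorname{Re}(\bar zw)$. A complex Brownian motion has independent standard real and imaginary parts. All filtrations satisfy the usual conditions. The symbol $\asymp$ denotes a two-sided bound with positive constants. Put

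$$k=2^{-1/2},\qquad \lambda=\mathrm i\omega-2k.$$

The initial state consists of a deterministic $x(0)$, $y(0)=0$, and $\theta(0)\sim N(0,kI)$.

**Assumptions 1.** (Main assumptions)

**(A1)** The map $\ell_1:\mathbb R\times[-1,1]\to\mathbb R$ is continuous, and Lipschitz in $q$ uniformly in $u$.

**(A2)** Outside a locally finite set $\mathcal S\subset\mathbb R$, the function $\ell_1(q,\cdot)$ has a unique minimizer $g(q)$, and $g$ is $C^1$. Near each $q_*\in\mathcal S$, on each side of it, either $g'$ is bounded or $|g'(q)|\asymp|q-q_*|^{\alpha-1}$ for some exponent $\alpha\in(0,1)$. We extend $g$ to $\mathcal S$ by right continuity.

**(A3)** The map $\mu:[-1,1]\to\mathbb C$ satisfies $|\mu(u)-\mu(u')|\asymp|u-u'|$ and $|\mu|\le1$. Moreover, $|\mu(g(q))|=1$ for all $q$.

Let $\mathcal B\subset\mathcal S$ be the set of points at which $g$ jumps or has a one-sided exponent $\alpha<1/2$. Thus $\mathcal B=\emptyset$ exactly when $g$ is locally $1/2$-Hölder.

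**Remark 1.** Condition (A3) always holds for $\mu(u)=e^{\mathrm iu}$. It holds for $\mu(u)=u$ when $g$ takes only the values $\pm1$. Condition (A2) holds whenever $\ell_1$ is real analytic near $\mathbb R\times[-1,1]$ and has a unique minimizer for almost every $q$. In that case the graph of the minimizers is subanalytic, so $g$ is piecewise analytic with one-sided Puiseux expansions [12].

### A. Admissible and Implementable Strategies

Under the reference measure $\mathbb P$, the process $X-X(0)$ is a Brownian motion in $\mathbb R^6$, independent of $X(0)$. Let $\mathcal G^i_t$ be the filtration generated by $z^i$, so that $\mathcal G^1_t\subset\mathcal G^2_t$. Denote the drift in (2) by $f(X,u)$, and set

$$\Lambda^u(t)=\exp\Big\{\int_0^t\langle f(X,u),dX\rangle-\frac12\int_0^t|f(X,u)|^2ds\Big\}.$$

**Definition 1.** (Strategies) A pair $u=(u^1,u^2)$ is *admissible* if the following hold.

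- Each $u^i$ is $\mathcal G^i$-progressively measurable, and $\int_0^T|u|^2dt<\infty$, $\mathbb P$-a.s.
- The measure $\mathbb P^u=\Lambda^u(T)\mathbb P$ is a probability, and $\mathbb E^u\int_0^T|u|^2dt<\infty$.

Under $\mathbb P^u$, the process $W=X-X(0)-\int_0^\cdot f\,dt$ is a Brownian motion and (2) holds. We call $\mathsf N=(\theta(0),W)$ the *noise*. An admissible strategy is *implementable* if $X$ is $\mathbb P^u$-a.s. a measurable function of $\mathsf N$.

Such a function is automatically nonanticipative, because the increments of $W$ after time $t$ are independent of the past of $(X,W)$. Strategies which agree $dt\times d\mathbb P$-a.e. are identified.

**Lemma 1.** (Conditional Distribution of the Disturbance) Suppose (A3) holds and $u$ is admissible. Under $\mathbb P^u$, the conditional covariance of $\theta(t)$ given $\mathcal G^2_t$ is at least $kI$. If $|\mu(u^1)|=1$ a.e., it equals $kI$, and the conditional mean $\xi^u$ solves

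$$d\xi^u=\lambda\xi^u\,dt+k\,d\eta,\quad \xi^u(0)=0,\qquad d\eta=\overline{\mu(u^1)}\,dy-dx+u^2dt,\quad\eta(0)=0.\tag{4}$$

*Proof.* Under $\mathbb P$, the process $\theta$ is independent of $(x,y)$. In Bayes' formula the $\mathcal G^2_t$-measurable factors of $\Lambda^u(t)$ cancel. With respect to the Gaussian law of the second equation of (2), the conditional law of the path of $\theta$ therefore has density proportional to

$$\exp\Big\{\langle\theta(t),\eta(t)\rangle-\int_0^t\langle\eta,d\theta\rangle-\frac12\int_0^t\big(1+|\mu(u^1)|^2\big)|\theta|^2ds\Big\},\tag{5}$$

with $(\eta,u^1)$ held fixed. This law is Gaussian. Its covariance does not depend on the linear terms, and decreases as the quadratic form increases. The covariance is thus smallest when $|\mu(u^1)|=1$.

In that case (5) depends on the observations only through $\eta$, so it is also the conditional law given $\eta$. Put $\widetilde W^3=\int_0^\cdot\overline{\mu(u^1)}\,dW^3$. By Lévy's theorem, $(W^1,W^2,\widetilde W^3)$ is a Brownian motion, and

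$$d\eta=2\theta\,dt+d\widetilde W^3-dW^1.$$

The Kalman–Bucy filter for this model has covariance $P(t)I$, where $\dot P=1-2P^2$ and $P(0)=k$. Hence $P\equiv k$, and the filter is (4). ∎

### B. The Team Optimal Strategy

The function $m(q)=\min_u\ell_1(q,u)$ is Lipschitz. For a real Brownian motion $\beta$, define

$$\Phi(t,q)=-\log\mathbb E\exp\Big\{-\int_0^{T-t}m(q+\beta(s))\,ds\Big\},\qquad v=\Phi_q.$$

By the Feynman–Kac formula, $\Phi$ is a classical solution of

$$\Phi_t+\tfrac12\Phi_{qq}-\tfrac12v^2+m=0,\qquad\Phi(T,\cdot)=0.\tag{6}$$

The definition gives $|v|\le T\operatorname{Lip}(m)$.

Moreover, $v$ is Lipschitz in $q$ with a constant $K$ independent of $t$. To see this, write $\Phi(t)=\int_t^TP_{s-t}(m-\frac12v^2(s))\,ds$, where $P_s$ is the heat semigroup. The term containing $m$ has a bounded second derivative. For the other term, the Hölder seminorm bound $[\partial P_s\varphi]_{1/2}\le Cs^{-3/4}\|\varphi\|_\infty$ shows that $v$ is uniformly $1/2$-Hölder. The bound $\|\partial^2P_s\varphi\|_\infty\le Cs^{-3/4}[\varphi]_{1/2}$ then controls $\Phi_{qq}$.

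**Theorem 1.** (Existence and Uniqueness) Suppose Assumptions 1 hold. The minimum of (3) over admissible strategies is $J^*=\Phi(0,q(0))+kT$. It is attained by exactly one strategy $u^o$, namely

$$
\begin{aligned}
u^1_t&=g(q(t)),\qquad u^2_t=\xi(t)-v(t,q(t)),\\
\xi(t)&=k\int_0^te^{(\lambda+k)(t-s)}\Big[\overline{\mu(u^1_s)}\,dy(s)-dx(s)-v(s,q(s))\,ds\Big].
\end{aligned}\tag{7}
$$

*Proof.* For admissible $u$, Itô's formula and (6) give

$$J(u)=\Phi(0,q(0))+\mathbb E^u\int_0^T\Big\{\ell_1(q,u^1)-m(q)+\tfrac12|u^2+v-\theta|^2\Big\}dt.$$

The process $u^2+v$ is $\mathcal G^2$-adapted, so Lemma 1 gives $\mathbb E^u|u^2+v-\theta|^2\ge2k$. Hence $J(u)\ge J^*$. If $|\mu(u^1)|=1$ a.e., then

$$J(u)-J^*=\mathbb E^u\int_0^T\Big\{\ell_1(q,u^1)-m(q)+\tfrac12|u^2+v-\xi^u|^2\Big\}dt.\tag{8}$$

Suppose $J(u)=J^*$. Since $q$ spends no time in $\mathcal S$, we must have $u^1=g(q)$ a.e. Then (8) applies and forces $u^2=\xi^u-v$. Substitution into (4) gives (7).

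It remains to check admissibility. Let $u^1$ be any $\mathcal G^1$-progressive process with $|\mu(u^1)|=1$, and define $u^2$ and $\xi$ as in (7). Let $\tau_n$ be the first time that $\int_0^t|f|^2ds=n$, and put $\mathbb P_n=\Lambda^u(T\wedge\tau_n)\mathbb P$. Under $\mathbb P_n$, up to time $\tau_n$, the equations (2) hold together with

$$d\xi=(\lambda\xi+2k\theta)\,dt+k\,\overline{\mu(u^1)}\,dW^3-k\,dW^1.$$

Thus $(\theta,\xi)$ has a linear drift and bounded diffusion coefficients. Since $|f|\le C(1+|\theta|+|\xi|)$, we obtain $\mathbb E_n\int_0^{T\wedge\tau_n}|f|^2dt\le C$. Therefore

$$\mathbb E\Lambda^u(T)\ge\mathbb P_n(\tau_n>T)\ge1-C/n,$$

and $\mathbb E\Lambda^u(T)=1$. The same moment bound gives finite energy under $\mathbb P^u$. Finally, (8) gives $J(u^o)=J^*$. ∎

For an admissible strategy with $|\mu(u^1)|=1$, put $\zeta=\xi^u-\theta$ and $B=\operatorname{Re}W^1$. Then $\zeta(0)=-\theta(0)$, and

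$$
\begin{aligned}
dq&=\big[\operatorname{Re}\zeta-v(t,q)+\operatorname{Re}(u^2+v-\xi^u)\big]dt+dB,\\
d\zeta&=\lambda\zeta\,dt+k\,\overline{\mu(u^1)}\,dW^3-k\,dW^1-dW^2.
\end{aligned}\tag{9}
$$

Write $\mathbb P^o=\mathbb P^{u^o}$ and $G=\overline{\mu\circ g}$. Under $\mathbb P^o$, the pair $Z=(q,\zeta)$ solves

$$
\begin{aligned}
dq&=[\operatorname{Re}\zeta-v(t,q)]\,dt+dB,\\
d\zeta&=\lambda\zeta\,dt+k\,G(q)\,dW^3-k\,dW^1-dW^2.
\end{aligned}\tag{10}
$$

The process $Z$ is a nonanticipative function of $X$, and $X$ is a nonanticipative function of $(Z,\mathsf N)$. So the noise determines $X$ exactly when it determines $Z$.

**Remark 2.** All weak solutions of (10) with these initial data have the same joint law of $(Z,\mathsf N)$. Indeed, with $\widetilde W^3=\int G(q)\,dW^3$, the system (10) is a Lipschitz equation driven by the Brownian motion $(W^1,W^2,\widetilde W^3)$, and $W^3=\int\overline{G(q)}\,d\widetilde W^3$. This also shows that $\zeta$ is a Gaussian process.

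## III. Conditions for Implementability

Assumptions 1 are in force throughout this section.

### A. Two Solutions with the Same Noise

Let $\mathsf K(\vartheta,w;\cdot)$ be the conditional law of $Z$ given $\mathsf N=(\vartheta,w)$ under $\mathbb P^o$. Fix $\varepsilon\ge0$. On an extension of the probability space, draw $Z'=(q',\zeta')$ from $\mathsf K(\theta(0)+\varepsilon,W;\cdot)$, conditionally independently of $Z$ given $\mathsf N$.

The law of $(\theta(0)+\varepsilon,W)$ has a density with respect to that of $\mathsf N$, and this density depends only on the first coordinate. Hence $Z'$ is a weak solution of (10) with $\zeta'(0)=-\theta(0)-\varepsilon$. This is the Yamada–Watanabe coupling, under which $W$ remains a Brownian motion for the joint filtration $\mathcal H_t$ of $(Z,Z',W)$ [13, Section 5.3.D].

The differences $a=q-q'$ and $b=\zeta-\zeta'$ satisfy $a(0)=0$, $b(0)=\varepsilon$, and

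$$|\dot a-\operatorname{Re}b|\le K|a|,\qquad db=\lambda b\,dt+\Delta\,dW^3,\qquad|\Delta|\asymp|g(q)-g(q-a)|,\tag{11}$$

where $\Delta=k(G(q)-G(q'))$.

The drift $\gamma=\operatorname{Re}\zeta-v$ of $q$ is a continuous Gaussian process plus a bounded process. Thus $\sup_t\mathbb E^oe^{c\gamma(t)^2}<\infty$ for some $c>0$. By Novikov's condition on short intervals [13, Corollary 3.5.14],

$$\frac{d\mathbb Q}{d\mathbb P^o}=\exp\Big\{-\int_0^T\gamma\,dB-\frac12\int_0^T\gamma^2dt\Big\}$$

defines an equivalent probability measure. Its density does not depend on $\varepsilon$. Under $\mathbb Q$, both $q$ and $W^3$ are $\mathcal H$-Brownian motions, and (11) still holds.

Lemmas 2–4 are stated under $\mathbb Q$. We write $L^z(t)$ for the jointly continuous local time of $q$ at level $z$.

### B. Uniqueness Away from $\mathcal B$

**Lemma 2.** (Local Uniqueness) If $\varepsilon=0$, then $Z=Z'$ until $q$ first visits $\mathcal B$.

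*Proof.* Assume $q(0)\notin\mathcal B$. Take a compact interval $U$, disjoint from $\mathcal B$, with $q(0)$ in its interior. Stop all processes when $q$ or $q'$ reaches $\partial U$.

On $U$, the function $g$ is continuous and $|g'(z)|\le C(1+\sum|z-q_*|^{-1/2})$. Here and below, sums run over the finite set $\mathcal S\cap U$. Integration gives

$$|g(q)-g(q-a)|^2\le Ca^2\Big(1+\sum\frac1{|q-q_*|+|a|}\Big).$$

The map $s\mapsto s^2/(|q-q_*|+s)$ is increasing on $(0,\infty)$. Hence, for $0<\rho\le1/2$,

$$|\Delta|^2\le C(a^2+\rho^2)\,w_\rho(q),\qquad w_\rho(z)=1+\sum\frac1{|z-q_*|+\rho}.$$

Put $R=a^2+|b|^2+\rho^2$. By (11) and Itô's formula, $R\exp\{-C_1\int_0^\cdot w_\rho(q)\,ds\}$ is a nonnegative supermartingale, with $C_1$ independent of $\rho$.

Suppose $a=b=0$ at a stopping time $\tau$. The occupation formula gives

$$\int_\tau^tw_\rho(q)\,ds\le T+C_2\log(1/\rho)\sup_z\big(L^z(t)-L^z(\tau)\big).$$

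Let $\tau'$ be the first time that the supremum equals $1/(C_1C_2)$. For every stopping time $\sigma$ between $\tau$ and $\tau'\wedge T$,

$$\mathbb E^{\mathbb Q}R(\sigma)\le e^{C_1T}\rho^{-1}\rho^2.$$

Letting $\rho\to0$ shows that $a=b=0$ on this interval. The local time is uniformly continuous, so almost surely finitely many repetitions exhaust the time interval. Finally, let $U$ increase to the component of $\mathbb R\setminus\mathcal B$ containing $q(0)$. ∎

### C. Separation at Points of $\mathcal B$

Fix a point of $\mathcal B$ and translate it to $0$. There are $\alpha\in[0,1/2)$, $d\in(0,1]$ and $c_0,C_0>0$ with the following two properties. First,

$$|g'(z)|\le C_0|z|^{\alpha-1},\qquad0<|z|\le d.\tag{12}$$

Second, for each $0<\rho\le d$ there are intervals $I_1,I_2\subset[-\rho,\rho]$, each of length $\rho/4$, such that

$$|g(z_1)-g(z_2)|\ge c_0\rho^\alpha,\qquad z_1\in I_1,\ z_2\in I_2.\tag{13}$$

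At a jump, take $\alpha=0$ and the intervals $\pm[3\rho/4,\rho]$. Otherwise, let $\alpha$ be the smallest one-sided exponent. On the corresponding side $g'$ has constant sign, and we take $[\rho/4,\rho/2]$ and $[3\rho/4,\rho]$, reflected if necessary.

Set

$$M(t)=e^{-\lambda t}b(t),\qquad\kappa=\frac{1-2\alpha}{19}>0.$$

By (11), $M$ is a stochastic integral against a complex Brownian motion. It is therefore a time-changed planar Brownian motion [14, Chapter V, §2]. Also, $e^{-2kT}|M|\le|b|\le|M|$.

**Lemma 3.** (Exit from an Annulus) There are $r_0,p_0>0$, independent of $\varepsilon$, with the following property. Let $0<r\le r_0$, let $\tau$ be a stopping time, and let $\nu$ be the first time after $\tau$ that $|M|\notin(r/2,2r)$. On the event

$$\tau<T,\qquad q(\tau)=0,\qquad r/2<|M(\tau)|<2r,\qquad|a(\tau)|\le d/100,$$

we have $\mathbb Q(\nu\wedge T\le\tau+4r^\kappa\mid\mathcal H_\tau)\ge p_0$.

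*Proof.* See the Appendix. ∎

The next lemma bounds the local time needed for the two solutions to separate, however close they start.

**Lemma 4.** (Uniform Separation) Let $\tau_\delta$ be the first time that $|M|=\delta$. For all sufficiently small $\delta>0$, and all $\varepsilon=2^{-n}\delta$ with $n\ge1$,

$$\mathbb E^{\mathbb Q}L^0(T\wedge\tau_\delta)\le C\delta^{\kappa/2},\tag{14}$$

where $C$ depends on neither $n$ nor $\delta$.

*Proof.* Before $T\wedge\tau_\delta$, (11) gives $|a|\le\delta Te^{KT}\le d/100$. Divide this time interval into stages, each of which ends when $|M|$ has doubled or halved. Planar Brownian motion does not hit the origin, so there are finitely many stages.

The values of $\log_2(|M|/\delta)$ at the starts of the stages form an initial segment of a simple symmetric random walk, stopped at $0$. Consequently, the expected number of stages which start from $r=2^{-j}\delta$ is at most $2j$.

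Consider one such stage, conditionally on the past at its start. Let $\sigma_1$ be the first zero of $q$ from that time on, and let $\sigma_{l+1}$ be the first zero after $\sigma_l+4r^\kappa$. By Lemma 3, the stage is still running at $\sigma_l$ with probability at most $(1-p_0)^{l-1}$.

Local time grows only on the intervals $[\sigma_l,\sigma_l+4r^\kappa]$. On each of them its conditional expected increase is at most $2r^{\kappa/2}$. The stage therefore contributes at most $2r^{\kappa/2}/p_0$ in expectation. Summing over stages,

$$\mathbb E^{\mathbb Q}L^0(T\wedge\tau_\delta)\le\frac4{p_0}\sum_{j\ge1}j\,(2^{-j}\delta)^{\kappa/2}.\qquad∎$$

### D. Necessary and Sufficient Conditions

**Theorem 2.** (When the Noise Determines the Optimal Trajectory) Suppose Assumptions 1 hold, and let $t\in(0,T]$. The following two events coincide $\mathbb P^o$-almost surely.

**(1)** The conditional law of $\{X(s):s\le t\}$ given $\mathsf N$ is a point mass.

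**(2)** $q(s)\notin\mathcal B$ for all $s\in[0,t]$.

In particular, the team optimal strategy is implementable if and only if $g$ is locally $1/2$-Hölder.

*Proof.* Let $D$ denote the event (1). Its definition is unchanged if $X$ is replaced by $Z$.

Take $\varepsilon=0$. On the event (2), Lemma 2 gives $Z'=Z$ on $[0,t]$. The conditional law of $Z'$ given $(Z,\mathsf N)$ is $\mathsf K(\mathsf N)$. Hence (2) implies (1).

For the converse, let $\varepsilon\to0$. Then $(\theta(0)+\varepsilon,W)\to\mathsf N$ pointwise, and the laws converge in total variation. By Lusin's theorem, $\mathsf K(\theta(0)+\varepsilon,W)\to\mathsf K(\mathsf N)$ in probability, for the weak topology. On $D$, the limit restricted to $[0,t]$ is the point mass at $Z$. Thus, for each $\delta>0$,

$$\mathbb P^o\big(D\cap\{\tau_\delta\le t\}\big)\longrightarrow0\qquad\text{as }\varepsilon\to0.$$

The same holds under $\mathbb Q$.

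Fix a point of $\mathcal B$, again placed at $0$. For $\varepsilon=2^{-n}\delta$, Lemma 4 gives

$$\mathbb E^{\mathbb Q}\big[L^0(t)1_D\big]\le C\delta^{\kappa/2}+\mathbb E^{\mathbb Q}\big[L^0(T)1_{D\cap\{\tau_\delta\le t\}}\big].$$

Let $n\to\infty$ and then $\delta\to0$. It follows that $L^0(t)=0$ a.s. on $D$. A Brownian motion which has visited a level by time $t$ almost surely has positive local time there at time $t$. Since $\mathcal B$ is countable, (1) implies (2).

Finally, the law of $q$ is equivalent to that of a Brownian motion. So (2) has probability one exactly when $\mathcal B=\emptyset$. ∎

**Corollary 1.** (Optimization over Implementable Strategies) Suppose Assumptions 1 hold.

**(1)** The infimum of $J$ over implementable strategies is $J^*$. It is attained if and only if $\mathcal B=\emptyset$.

**(2)** Suppose $\mathcal B\ne\emptyset$. Let $u_n$ be implementable, with $J(u_n)\to J^*$ and $|\mu(u_n^1)|=1$; the last condition is automatic when $\mu(u)=e^{\mathrm iu}$. If all these closed loops are driven by the same noise, then no subsequence of their state processes converges uniformly in probability.

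*Proof.* **(1)** Take $u^1_t=g(q((t-1/n)^+))$, and define $u^2$ by (7). This strategy is admissible by the proof of Theorem 1. It is implementable, because (9) can be solved successively on intervals of length $1/n$.

As in Remark 2, the law of $q$ does not depend on $n$. The function $g$ is continuous outside $\mathcal S$, so (8) and dominated convergence give $J\to J^*$. The statement about attainment follows from Theorems 1 and 2.

**(2)** Suppose $q_n\to q$ uniformly in probability along a subsequence. By (8) and (9), the drifts of $q_n$ are bounded in mean square. By lower semicontinuity, $q-B$ has a square integrable derivative. Hence $q$ is a semimartingale with quadratic variation $t$, and it spends no time in $\mathcal S$.

By (8), along a further subsequence, $\ell_1(q_n,u^1_n)-m(q_n)\to0$ and $q_n\to q$ almost everywhere. Uniqueness of the minimizer gives $u_n^1\to g(q)$ almost everywhere. Also by (8), the last drift term in the first line of (9) tends to zero in mean square.

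Passing to the limit in (9) yields a solution of (10) which is adapted to the noise. By Remark 2, $u^o$ is then implementable. This contradicts Theorem 2. ∎

**Corollary 2.** (Examples) Consider the team (2)–(3), with any $T>0$ and any $x(0)$.

**(1)** If $\mu(u)=e^{\mathrm iu}$ and $\ell_1(q,u)=|u|^p/p-qu$ with $p>1$, then the unique team optimal strategy is implementable if and only if $p\le3$.

**(2)** If $\mu(u)=u$ and $\ell_1(q,u)=-qu$, then the unique team optimal strategy is not implementable.

*Proof.* In (1), $g(q)=\operatorname{sgn}(q)\min\{1,|q|^{1/(p-1)}\}$. In (2), $g=\operatorname{sgn}$. Assumptions 1 hold in both cases, and Theorem 2 applies. ∎

**Remark 3.** The failure cannot be detected in the separated problem. Under $\mathbb P^o$ the innovations are

$$dI^1=dx-(u^2-\xi)\,dt,\qquad dI^2=dy-\mu(u^1)\xi\,dt.$$

In terms of these, the closed loop reads

$$dx=-v(t,q)\,dt+dI^1,\qquad d\xi=\mathrm i\omega\xi\,dt+k\big(G(q)\,dI^2-dI^1\big).$$

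This system is triangular and has a unique strong solution, whether or not $\mathcal B$ is empty.

**Remark 4.** The lower bound in Theorem 1 uses only that both actions are $\mathcal G^2$-adapted, and the optimal action of station 1 is memoryless. Theorems 1 and 2 therefore remain true if station 1 has no recall, or if the two stations are merged into one which observes $(x,y)$.

With full state information, the optimal strategy is $u^1=g(q)$, $u^2=\theta-v$, and it is always implementable. The obstruction thus comes from partial observation and needs no signaling.

## IV. Conclusions and Future Work

For the teams (2)–(3), under Assumptions 1, Girsanov's transformation gives the same value as optimization over strategies with strong solutions. Its unique optimizer has a strong solution exactly when the law $g$ is locally $1/2$-Hölder. The equality of pay-offs established in [1] is unaffected. However, implementability does not follow from optimality, smooth data and nondegenerate noise.

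The drift of (2) has linear growth, as allowed in Theorem 1 of [1]. We have not given an example with bounded drift, which [1] assumes for its minimum principle. We also leave open the case $\omega=0$, and whether optimal strategies are always implementable when the observations are state coordinates, the data are smooth, the drift is affine in the actions, and the pay-off is uniformly convex in them.

## V. Appendix

**Proof of Lemma 3.** Put $H=r^\kappa$. We may assume $\tau+4H<T$. The constants $c,C$, and the terms $o(1)$ as $r\to0$, are uniform in $\varepsilon$ and in the conditioning. Until $\nu$ we have

$$|\dot a|\le2r+K|a|.\tag{15}$$

For small $r$, it follows that $|a|\le d/50$ up to time $\nu\wedge(\tau+4H)$.

There are three steps, each of which succeeds with conditional probability bounded below. If $\nu$ occurs during one of them, the remaining steps are not needed.

*Step 1: $q$ leaves zero.* With a fixed positive probability, $q(\tau+H)\in[\sqrt H,2\sqrt H]$. Suppose this happens and $\nu>\tau+H$. Condition on $\mathcal H_{\tau+H}$, and take $\tau+H$ as the new origin of time.

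*Step 2: $|a|$ is not too small when $q$ returns to zero.* Define

$$\bar a(t)=a(0)+t\operatorname{Re}b(0)+\tfrac12t^2\operatorname{Re}(\lambda b(0)),$$

$$A=|a(0)|+H|\operatorname{Re}b(0)|+H^2|\operatorname{Re}(\lambda b(0))|.$$

Since $\lambda$ is not real and $|b(0)|\asymp r$, we have

$$crH^2\le A\le d/20.$$

Also, $|\bar a|\le2A$ on $[0,2H]$. The quadratic polynomials $\bar a(H\,\cdot)/A$ lie in a compact set which does not contain zero. Hence there is an interval $\mathcal J\subset[H,2H]$ of length $c_1H$ on which $|\bar a|\ge c_1A$, where $c_1>0$ is an absolute constant.

Let $\sigma$ be the first zero of $q$. Its density is $q(0)(2\pi t^3)^{-1/2}e^{-q(0)^2/2t}$, which is at least $c/H$ on $[H,2H]$. Thus

$$\mathbb Q(\sigma\in\mathcal J)\ge c.\tag{16}$$

Let $\bar\sigma$ be the minimum of $\sigma$, $2H$, $\nu$, the first time that $|a|=3A$, and the first time that $q=d/2$. Before $\bar\sigma$,

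$$|\Delta|\le\frac{CA}{A+q}.$$

This follows from (12) when $q\ge6A$, and from $|g|\le1$ otherwise. Itô's formula for $\log(A+q)$ gives

$$\mathbb E^{\mathbb Q}\int_0^{\bar\sigma}\frac{dt}{(A+q)^2}\le2\log\frac1A\le C\log\frac1r.$$

By (11) and Doob's inequality,

$$\mathbb E^{\mathbb Q}\sup_{t\le\bar\sigma}|b(t)-e^{\lambda t}b(0)|^2\le CA^2\log(1/r).$$

So, outside an event of probability at most $CH\log(1/r)=o(1)$, we have $|b(t)-e^{\lambda t}b(0)|\le AH^{-1/2}$ on $[0,\bar\sigma]$. Integrating the first relation in (11) then gives

$$\sup_{t\le\bar\sigma}|a(t)-\bar a(t)|\le2A\sqrt H+CrH^3+6KHA\le CA\sqrt H.\tag{17}$$

In particular, $|a|$ does not reach $3A$. The probability that $q$ reaches $d/2$ by time $2H$ is also $o(1)$.

Combining (16) and (17), with probability at least $c-o(1)$ we have $\sigma\le2H$, and either $\nu\le\sigma$ or

$$|a(\sigma)|\ge c_1A/2\ge rH^3.\tag{18}$$

*Step 3: the singularity forces $M$ out of the annulus.* Suppose $\sigma<\nu$ and (18) holds. Condition on $\mathcal H_\sigma$, and put

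$$h=H^8,\qquad\rho=H^4|a(\sigma)|,$$

so that $rH^7\le\rho\le\sqrt h$. By (15) and (18), on $[\sigma,(\sigma+h)\wedge\nu]$,

$$|a(t)-a(\sigma)|\le Ch(r+|a(\sigma)|)\le CH^5|a(\sigma)|\le\rho.$$

At times in this interval when $|q(t)|\le\rho$, the point $q(t)-a(t)$ lies within $2\rho$ of $-a(\sigma)$. Hence (12) gives

$$|g(q(t)-a(t))-g(-a(\sigma))|\le C\rho|a(\sigma)|^{\alpha-1}=C\rho^\alpha H^{4(1-\alpha)}=o(\rho^\alpha).$$

By (13), we have $|g-g(-a(\sigma))|\ge c_0\rho^\alpha/2$ throughout at least one of $I_1,I_2$. Call that interval $I$. Then $|\Delta(t)|\ge c\rho^\alpha$ whenever $q(t)\in I$ and $\sigma\le t\le(\sigma+h)\wedge\nu$.

Let $O$ be the time which $q$ spends in $I$ during $[\sigma,\sigma+h]$. Since $q(\sigma)=0$ and $\rho\le\sqrt h$, the Brownian transition density gives

$$\mathbb E^{\mathbb Q}O\ge c\rho\sqrt h,\qquad\mathbb E^{\mathbb Q}O^2\le C\rho^2h.$$

By the Paley–Zygmund inequality, $O\ge c\rho\sqrt h$ with probability at least some $c_2>0$. If this happens and $\nu>\sigma+h$, then

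$$\int_\sigma^{\nu\wedge T}|\Delta|^2dt\ge c\rho^{1+2\alpha}H^4\ge c\,r^{1+2\alpha}H^{18}=\frac{c\,r^2}H,\tag{19}$$

where we used $H^{19}=r^{1-2\alpha}$.

On the other hand, $|M|\le2r$ until $\nu$. By the Itô isometry, the left side of (19) has expectation at most $Cr^2$. Thus (19) has probability at most $CH$, and $\nu\le\sigma+h$ with probability at least $c_2-CH$.

The three steps take total time at most $H+2H+h\le4H$. For small $r$, the product of their success probabilities is bounded below by a constant $p_0>0$. ∎
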